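# One Model or an Ensemble? The Cost of Merging Source Hypotheses in Zero-Shot Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model collaboration predicts in an unseen domain by evaluating all $T$ source hypotheses at the test input and regressing their outputs on domain attributes. We ask whether the source hypotheses can instead be merged, without data, into one hypothesis of the same kind. For bounded linear attribute models and exact source hypotheses, model collaboration has squared risk $O(1/T)$. We prove that the optimal dimension-free risk of merging is $\Theta(1/\ln T)$, so merging needs exponentially more source domains. This rate is attained by returning one of the source hypotheses unchanged, and no rule improves on it, even for ReLU networks with four hidden units. For two-layer networks of any width $s\ge4$ on $d$ inputs, we show that the minimax risk is $\min\{1,d/T\}$ up to logarithmic factors. The lower bounds extend to any architecture with a comparable first layer or description length.

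**Keywords:** Hypothesis transfer learning, Zero-shot domain adaptation, Model merging, Minimax rates

## 1 Introduction

A company opening a new site may hold the trained predictors of its existing sites, but none of their data. Sakai [16] formulated this situation as zero-shot domain adaptation (ZSDA) from source hypotheses and proposed *model collaboration* (MC). For each test input, MC collects the outputs of all source hypotheses and fits a *fixed-input* model that maps domain attributes to those outputs. With a norm-bounded linear fixed-input model, its error bound depends on neither the input dimension nor the attribute dimension.

To use MC, the new site must store and evaluate every source hypothesis. It would be preferable to give it one predictor of the kind the other sites use, as ZSDA with source data can do [18]. Distilling the ensemble would require sample inputs, which are unavailable here. We therefore ask: *how many source domains are needed if the result must be a single hypothesis from the source class?*

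We answer this question with upper and lower bounds (Table 1 and Corollary 10). MC reaches risk $\varepsilon$ with $1/\varepsilon$ exact source hypotheses. A dimension-free guarantee for merging takes $\exp(\Theta(1/\varepsilon))$ of them. In high input dimension, selecting one source hypothesis is optimal up to a constant factor. Polynomial convergence begins only when the number of domains reaches the input dimension, up to logarithms.

**Table 1.** Worst-case squared risk with $T$ exact source networks of width $s\ge4$, for input dimension $d\ge s(T+1)$ and large attribute dimension.

| Predictor for the unseen domain | Risk |
|---|---|
| Ensemble of all source hypotheses (MC) | $O(1/T)$ |
| Best model with first-layer width $ks$, $k\le T$ | $\Omega(1/(k\ln T))$ and $O(1/k)$ |
| Best merged network of width $s$ | $\Theta(1/\ln T)$ |
| One selected source hypothesis | $\Theta(1/\ln T)$ |

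## 2 Related Work

Methods such as task arithmetic [9] combine trained networks in parameter space, and several limits of merging are known. Wang et al. [17] studied saturation as experts are added. Cao et al. [2] bounded the distortion of one model serving several tasks by the diameter of their representations. In [8], a two-point bound is given for layer-wise estimators that do not observe output curvature. These results concern conflicts between tasks or particular families of estimators. In our problem there is one target task, an exact hypothesis for it exists, and the merging rule is arbitrary. The theory of distillation [1] allows samples from the input distribution. Gaps between proper and improper learning are known in other settings [5], but we know of no earlier minimax rate for data-free merging in ZSDA.

Our proofs borrow several ideas. Source selection combines leave-one-out symmetrization [7] with the principle behind matchings of low crossing number [4]. Both lower bounds hide a random index in each source, as in query-to-communication lifting [6]. The second also uses conditioning to remove correlations [12,15] and comparison with erasure channels [13,14].

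## 3 Problem Setting and Background

### 3.1 Problem Setting

Inputs lie in $\mathcal X=[-5,5]^d$, and attributes lie in the unit ball of $\mathbb R^m$. Let $\mathcal H$ be a class of functions $\mathcal X\to[-1,1]$. A domain is a pair $(a,h)$ of an attribute vector and a learned hypothesis $h\in\mathcal H$.

As in [16], we fix a test input $x'$. Its true response in a domain with attributes $a$ is $w^\top a$, where $\|w\|\le1$. An *instance* consists of $x'$, $w$, and a distribution of domains. Its source error is
$$\xi:=\mathrm E\,(h(x')-w^\top a)^2 .$$

Let $(a^{(t)},h^{(t)})$, $t=0,\dots,T$, be independent domains, with $T\ge2$. Domain $0$ is unseen, and $h^{(0)}$ is used only in the analysis. A *rule* receives $a^{(0)}$ and the $T$ seen pairs, including all parameters of their hypotheses. It does not receive $x'$. It returns a function $\tilde h$, possibly at random, and its risk is
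$$R:=\mathrm E\,(\tilde h(x')-w^\top a^{(0)})^2 .$$
A *merging rule* always returns $\tilde h\in\mathcal H$. Since $x'$ is arbitrary and $w$ may depend on it, upper bounds on $R$ can be averaged over any input distribution shared by the domains.

### 3.2 Model Collaboration

Ridge MC with $k\le T$ sources returns $\tilde h(x)=\hat w(x)^\top a^{(0)}$, where $\hat w(x)$ minimizes
$$\sum_{t=1}^k\big(v^\top a^{(t)}-h^{(t)}(x)\big)^2+\|v\|^2$$
over $v$. Thus $\tilde h$ is a linear combination of $k$ source hypotheses. We record a baseline for the squared loss, obtained by the standard leave-one-out argument [19].

**Proposition 1.** *Ridge MC with $k$ sources satisfies $\sqrt R\le3\sqrt\xi+1/\sqrt{k+1}$.*

*Proof.* Let $A$ have rows $a^{(0)},\dots,a^{(k)}$, write $(h^{(t)}(x'))_{t=0}^k=Aw+e$, and put $G=AA^\top+I$. The $t$-th leave-one-out residual is $[G^{-1}(Aw+e)]_t/[G^{-1}]_{tt}$. We have $[G^{-1}]_{tt}\ge1/G_{tt}\ge1/2$, $\|G^{-1}A\|\le1/2$, and $\|G^{-1}\|\le1$. Hence the residual vector has norm at most $1+2\|e\|$, and the vector of leave-one-out predictions is within $1+3\|e\|$ of $Aw$. Exchangeability and $\mathrm E\|e\|^2=(k+1)\xi$ give the claim. □

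## 4 Proposed Methods

### 4.1 Source Selection

For a doubly stochastic matrix $S$ indexed by $\{0,\dots,T\}$ with zero diagonal, define
$$\Delta(S):=\frac1{T+1}\sum_{i,j}S_{ij}\,(a^{(i)}-a^{(j)})(a^{(i)}-a^{(j)})^\top .$$
We minimize $\lambda_{\max}(\Delta(S))$, which is a semidefinite program, and take the unique minimizer of smallest Frobenius norm. We then return $h^{(t)}$ with probability $S_{0t}$. This rule never inspects a source hypothesis.

### 4.2 Min-Max Merging

Our second rule is intended for large $T$. It imitates MC at all inputs simultaneously, with a larger tolerance at inputs where MC fits the sources poorly.

Let $N=\lfloor(T+1)/2\rfloor$, and write $\bar h=\lfloor Nh\rfloor/N$ for a quantized hypothesis. Arrange $2N$ domains in two lists, $(a_t,h_t)_{t\le N}$ and $(a'_t,h'_t)_{t\le N}$. The unseen domain occupies a uniformly random position $t^*$ in the second list.

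For each $x$, run online gradient descent [3] on the first list:
$$w_1(x)=0,\qquad \delta_t(x)=\bar h_t(x)-w_t(x)^\top a_t,\qquad w_{t+1}(x)=\mathrm{Proj}\big(w_t(x)+\delta_t(x)a_t\big),$$
where Proj is projection onto the unit ball. For $g=(g_1,\dots,g_N)\in\mathcal H^N$, define
$$\Phi(g):=\sup_{x\in\mathcal X}\sum_{t=1}^N\Big[\big(\bar g_t(x)-w_t(x)^\top a'_t\big)^2-3\,\delta_t(x)^2\Big].$$
Without using $t^*$ or any $h'_t$, choose $g$ with $\Phi(g)\le\inf\Phi+1$. Return $g_{t^*}$. We do not claim that this rule is computationally efficient.

## 5 Theoretical Analysis

### 5.1 Notations and Assumptions

The letters $c,C$ denote positive absolute constants that may change between occurrences. Rules and their outputs are assumed measurable. We write TV for total variation, KL for relative entropy, and $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Recall that $\mathrm{TV}^2\le H^2\le\mathrm{KL}$ and that $H^2$ is subadditive over products.

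Let $\mathcal H_s$ be the class of networks
$$x\mapsto\mathrm{clip}_{[-1,1]}\Big(\gamma_0+\sum_{l=1}^s\gamma_l\,(v_l^\top x+b_l)_+\Big)$$
whose parameters are at most $s^2$ in absolute value. For a general class $\mathcal H$, let $\Pi$ be the maximum, over $f_1,\dots,f_{2N}\in\mathcal H$, of the number of distinct vectors $(\bar f_1(x),\dots,\bar f_{2N}(x))$ with $x\in\mathcal X$.

### 5.2 Upper Bounds

**Lemma 2.** *For any attributes in the unit ball, $\min_S\lambda_{\max}(\Delta(S))\le C/\ln T$.*

*Proof.* Put $n=T+1$. By the minimax theorem, it suffices to find, for each $\Sigma\succeq0$ of trace one, an $S$ with $\mathrm{tr}(\Sigma\Delta(S))\le C/\ln n$.

Let $v_i=\Sigma^{1/2}a^{(i)}$, and let $G$ be a standard Gaussian vector. If $M$ of the $v_i$ are pairwise more than $\delta$ apart, Sudakov's inequality [11] gives
$$c\,\delta\sqrt{\ln M}\le\mathrm E\max_iG^\top v_i\le\mathrm E\|\Sigma^{1/2}G\|\le1 .$$
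Taking $\delta^2=C/\ln n$ therefore ensures $M\le\sqrt n$.

Choose a maximal matching among pairs at distance at most $\delta$. At most $\sqrt n$ points remain unmatched. If exactly one remains, release one matched pair. Let $S$ be the permutation that swaps the matched pairs and cycles the remaining points. All distances are at most $2$, so
$$\mathrm{tr}(\Sigma\Delta(S))=\frac1n\sum_{i,j}S_{ij}\|v_i-v_j\|^2\le\delta^2+\frac{4(\sqrt n+2)}n\le\frac C{\ln n}.\qquad□$$

**Theorem 3.** *For every $\mathcal H$, source selection satisfies $\sqrt R\le\sqrt\xi+C/\sqrt{\ln T}$.*

*Proof.* Permuting the domains permutes the rows and columns of $S$ in the same way. By exchangeability, an expectation over row $0$ equals its average over all rows. Let $J$ be the selected index. The columns of $S$ sum to one, so $\mathrm E(h^{(J)}(x')-w^\top a^{(J)})^2=\xi$. Moreover,
$$\mathrm E\big(w^\top(a^{(J)}-a^{(0)})\big)^2=\mathrm E\,w^\top\Delta(S)w\le C/\ln T .$$
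Minkowski's inequality finishes the proof. □

**Theorem 4.** *Min-max merging satisfies $R\le C\xi+C(1+\ln\Pi)/T$. For $\mathcal H_s$, we have $\ln\Pi\le Cd\ln(sT)$.*

*Proof.* We first bound $\Phi(h')$, where $h'=(h'_1,\dots,h'_N)$. Condition on the unordered pair of domains at each position $t$. Their assignments to the two lists are independent fair coins.

Fix $x$ and the first $t-1$ coins. Let $\alpha,\beta\in[0,4]$ be the squared losses of $w_t(x)$ on the two quantized outputs at position $t$. The $t$-th summand $Y_t$ in $\Phi(h')$ equals $\alpha-3\beta$ or $\beta-3\alpha$ with equal probability. Since $(\alpha-\beta)^2\le4(\alpha+\beta)$,
$$\mathrm E\,e^{Y_t/8}=e^{-(\alpha+\beta)/8}\cosh\frac{\alpha-\beta}4\le\exp\Big(-\frac{\alpha+\beta}8+\frac{(\alpha-\beta)^2}{32}\Big)\le1 .$$
The sum depends on $x$ only through one of at most $\Pi$ vectors of quantized outputs. Hence $\mathrm Ee^{\Phi(h')/8}\le\Pi$, and the chosen $g$ satisfies $\mathrm E\Phi(g)\le8\ln\Pi+1$.

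Now take $x=x'$, and put $e_t=\bar h_t(x')-w^\top a_t$. Then $\mathrm E\|e\|^2\le2N\xi+2/N$ and $(w-w_t)^\top a_t=\delta_t-e_t$. Expanding the update gives
$$\|w-w_{t+1}\|^2\le\|w-w_t\|^2-(\delta_t-e_t)^2+e_t^2 .$$
Summing, we obtain $\sum_t((w-w_t)^\top a_t)^2\le1+\|e\|^2$, and thus $\sum_t\delta_t^2\le2+4\|e\|^2$. The vector $w_t$ is independent of $a_t$ and $a'_t$, which have the same law. Therefore
$$\mathrm E\sum_t\big((w-w_t)^\top a'_t\big)^2\le1+\mathrm E\|e\|^2 .$$
The definition of $\Phi$ also gives
$$\mathrm E\sum_t\big(\bar g_t(x')-w_t^\top a'_t\big)^2\le8\ln\Pi+7+12\,\mathrm E\|e\|^2 .$$
Since $t^*$ is independent of the lists, $R=\frac1N\sum_t\mathrm E(g_t(x')-w^\top a'_t)^2$. The last two displays and $|g_t-\bar g_t|\le1/N$ prove the risk bound.

Finally, $M$ halfspaces in $\mathbb R^d$ induce at most $(M+1)^d$ membership patterns. Once the activation pattern of all $2Ns$ hidden units is fixed, the quantized outputs are determined by $4N^2$ halfspaces. Thus $\Pi\le(2Ns+1)^d(4N^2+1)^d$. □

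### 5.3 Lower Bounds

Both lower bounds show that a small model can effectively use only a few source hypotheses. We first construct attributes for which a few sources are not enough.

**Lemma 5.** *Let $n,K\ge1$ be integers and $D=\lceil120(K+1)\ln(en)\rceil$. There are unit vectors $a_1,\dots,a_n\in\mathbb R^D$ with the following property. For every $i$ and every $J\subseteq[n]\setminus\{i\}$ with $|J|\le K$, some unit vector $u$ satisfies*
$$u^\top a_j=0\quad(j\in J),\qquad u^\top a_i\ge\sqrt3/2 .$$

*Proof.* Draw the vectors independently and uniformly from the sphere. The norm of the projection of $a_i$ onto $\mathrm{span}\{a_j:j\in J\}$ is a 1-Lipschitz function of $a_i$, with mean at most $\sqrt{K/D}\le1/4$. Such a function exceeds its mean by $t$ with probability at most $e^{-(D-1)t^2/2}$ [10]. There are at most $n^{K+1}$ pairs $(i,J)$, and $n^{K+1}e^{-(D-1)/32}<1$. Hence, for some choice, all these projections have norm at most $1/2$. Take $u$ along the orthogonal component of $a_i$. □

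**Common construction:** Suppose that $n\le T+1$ and $m\ge D$. Give each $a_j$ probability $1/(T+1)$ and attach a hypothesis $h_j$ to it. Put the remaining mass on the zero attribute with the zero hypothesis. Draw $w$ uniformly from the unit sphere of $\mathbb R^D$, and put $y_j=w^\top a_j$. We will draw the $h_j$ and $x'$ so that $h_j(x')=y_j$ for all $j$. Every resulting instance then has $\xi=0$, and it suffices to bound the average risk from below.

With probability
$$\frac n{T+1}\Big(1-\frac1{T+1}\Big)^T\ge\frac n{e(T+1)},\tag{1}$$
the target attribute is some $a_i$ that does not occur among the sources. In the proofs of Theorems 7 and 9, we condition on such a sequence of attributes and on the rule's random seed. It remains to show that the conditional risk is at least $c/D$.

**Models with a narrow first layer:** In the first construction, at most one hidden unit of each source fires at $x'$, and the rule does not know which. The next lemma limits how many of the corresponding coordinates a linear map can isolate.

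**Lemma 6.** *Let $P$ have $W$ rows and columns indexed by $[n]\times[q]$, with $q\ge2$. Draw $l_1,\dots,l_n\in[q]$ independently and uniformly. Call the columns $(j,l_j)$ active, and let $Q$ consist of the other columns. Define*
$$\tau_j:=\min\big\{1,\ \inf\{\|\rho\|^2:Q\rho=P_{j,l_j}\}\big\}.$$
*Then $\mathrm E\sum_j\tau_j\le2W/(q-1)$.*

*Proof.* Define $\tau_{j,l}$ in the same way for every column, representing it by the other columns of block $j$ and the inactive columns of the other blocks. Then $\tau_j=\tau_{j,l_j}$, and $\tau_{j,l}$ does not depend on $l_j$. Hence
$$(q-1)\,\mathrm E\sum_j\tau_j=\mathrm E\sum_{p\text{ inactive}}\tau_p .$$
Let $\Gamma$ be the orthogonal projector onto the row space of $Q$. Take an inactive column $p$ and put $\lambda=\Gamma_{pp}$. If $\lambda<1$, the identity $Q\Gamma=Q$ gives
$$Q_p=\sum_{p'\ne p}\frac{\Gamma_{p'p}}{1-\lambda}\,Q_{p'},$$
and these coefficients have squared norm $\lambda/(1-\lambda)$. In all cases, therefore, $\tau_p\le2\lambda$. The claim follows from $\mathrm{tr}\,\Gamma\le W$. □

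**Theorem 7.** *Let $d\ge s\ge4$, let $k\ge1$ be an integer, and put $n=\min\{T+1,\lfloor d/s\rfloor\}$. Assume $m\ge Ck\ln(en)$. Suppose that a rule always returns a function $x\mapsto\varphi(Px)$, where it may choose any $P\in\mathbb R^{ks\times d}$ and any $\varphi$. Then some instance with sources in $\mathcal H_s$ and $\xi=0$ has*
$$R\ge\frac{c\,n}{T\,k\ln(en)} .$$

*Proof.* Use the common construction with $K=20k$, and put $q=\lfloor s/2\rfloor$. Index $nq$ input coordinates by $[n]\times[q]$, and set the other coordinates of $x'$ to zero.

Let $p_0(v)=\cos^2(\pi v/2)$ on $[-1,1]$. Independently draw $\zeta_{j,l}$ and $b_j-2$ from the density $p_0$, uniform indices $l_j\in[q]$, and uniform signs $\epsilon_j$. Define
$$h_j(x)=\mathrm{clip}_{[-1,1]}\Big(\sum_{l=1}^q(|x_{j,l}|-1)_+-b_j\Big),\qquad
x'_{j,l}=\begin{cases}\epsilon_j(1+b_j+y_j),&l=l_j,\\ \zeta_{j,l},&l\ne l_j.\end{cases}$$
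Then $h_j\in\mathcal H_s$, $x'\in\mathcal X$, and $h_j(x')=y_j$. Condition also on all $b_j$ with $j\ne i$. This fixes $P$ and $\varphi$, and leaves the joint law of $w,l,\epsilon,\zeta,b_i$ unchanged.

By Lemma 6, $\mathrm E\sum_j\tau_j\le2ks/(q-1)\le10k$. With probability at least $1/2$, we thus have $\sum_j\tau_j\le K$. Fix such indices $l$, and let $J=\{j\ne i:\tau_j=1\}$, so that $|J|\le K$. For $j\notin J\cup\{i\}$, choose $\rho_j$ with $Q\rho_j=P_{j,l_j}$ and $\|\rho_j\|^2=\tau_j$.

Take $u$ from Lemma 5 and reflect $w$:
$$Z=u^\top w,\qquad\tilde w=w-2Zu,\qquad v_j=(w-\tilde w)^\top a_j .$$
The vector $\tilde w$ is again uniform. We have $v_j=0$ for $j\in J$, $|v_j|\le2|Z|$ for all $j$, and $v_i^2\ge3Z^2$.

Regard $x'$ as an affine function of $w$, the inactive coordinates $\zeta$, and $b_i$. Then
$$Px'(w,\zeta,b_i)=Px'(\tilde w,\ \zeta+r,\ b_i+v_i),\qquad r:=\sum_{j\notin J\cup\{i\}}\epsilon_jv_j\rho_j .$$
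Since $\|(\sqrt{p_0})'\|_2=\pi/2$, shifting $p_0$ by $t$ moves it by at most $\pi^2t^2/4$ in $H^2$. For fixed $w$ and $\epsilon$, the laws of $Px'$ under $w$ and $\tilde w$ therefore satisfy $\mathrm{TV}\le\frac\pi2(\|r\|^2+v_i^2)^{1/2}$. Also, $\mathrm E_\epsilon\|r\|^2\le4Z^2K$, so
$$\mathrm E_\epsilon\mathrm{TV}\le\pi|Z|\sqrt{K+1}.$$

The two target responses differ by $v_i$, so the average of the two risks is at least $(1-\mathrm{TV})v_i^2/4$. Using $\mathrm EZ^2=1/D$ and $\mathrm E|Z|^3\le(\mathrm EZ^2\,\mathrm EZ^4)^{1/2}\le\sqrt3D^{-3/2}$, the risk given $l$ is at least
$$\frac34\,\mathrm E\Big[Z^2\big(1-\pi|Z|\sqrt{K+1}\big)\Big]\ge\frac3{4D}\Big(1-\pi\sqrt{\frac{3(K+1)}D}\Big)\ge\frac3{8D}.$$
Multiplying by $1/2$ and by (1) proves the theorem. □

**Models with a short description:** Theorem 7 becomes weak when $s$ is large. For wide sources, we instead limit the information that the output can retain. We use the following comparison, which is essentially due to [13,14]. We include a proof that covers continuous inputs.

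**Lemma 8.** *Let $U$ be binary and jointly distributed with $y=(y_1,\dots,y_n)$. Let $z_j$ be obtained from $y_j$ through independent channels with densities $p_j(\cdot|y_j)$. Suppose that any two densities of channel $j$ are within $\delta_j$ in $H^2$. Let $J$, independent of $(U,y)$, contain each $j$ independently with probability $\min\{1,4\delta_j\}$. Then $I(U;z)\le I(U;y_J\mid J)$.*

*Proof.* Consider one channel and input laws $\mu\ll\nu$. Put $\phi=d\mu/d\nu-1$, and let $\bar p$ be the output density under $\nu$. The output densities differ by $\int\phi(y)(p(z|y)-\bar p(z))\,d\nu(y)$. By Cauchy–Schwarz, the square of this difference is at most
$$4\bar p(z)\int\phi(y)^2\Big(\sqrt{p(z|y)}-\sqrt{\bar p(z)}\Big)^2d\nu(y).$$
Divide by $\bar p(z)$, integrate, and use the convexity of $H^2$. This shows that the channel contracts $\chi^2$-divergence by the factor $4\delta_j$. It contracts KL by the same factor, because
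$$\mathrm{KL}(\mu\|\nu)=\int_0^1\chi^2\big(\mu\,\|\,(1-t)\mu+t\nu\big)\frac{dt}t .$$
Hence $I(U;z_j\mid O)\le\min\{1,4\delta_j\}\,I(U;y_j\mid O)$, where $O$ denotes the outputs of the other channels. The right-hand side is the information supplied by revealing $y_j$ with probability $\min\{1,4\delta_j\}$. Replace the channels by these erasure channels one at a time. □

**Theorem 9.** *Let $s\ge5$, $d\ge6$, and $n=\min\{T+1,\lfloor d/6\rfloor\}$. Let $k$ be an integer with $1\le k\le cs$, and assume $m\ge Ck\ln(en)$. Suppose that a rule always returns a member of a fixed set of at most $e^{ksd}$ functions. Then some instance with sources in $\mathcal H_s$ and $\xi=0$ has*
$$R\ge\frac{c\,n}{T\,k\ln(en)} .$$

*Proof.* Put $q=\lfloor s/5\rfloor$, $r=\lfloor d/2\rfloor$, and $\kappa=60k$. Use the common construction with $K=64\kappa$. The hypothesis $k\le cs$ allows us to assume $\kappa/q\le10^{-4}$.

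*Step 1: Sources that store random offsets.* Draw independent uniform $\theta_{j,l,\iota}\in[0,4)$ for $(j,l,\iota)\in[n]\times[q]\times[r]$. Draw one uniform index $\iota\in[r]$ and independent uniform $l_j\in[q]$. Put
$$z_j=(y_j+\theta_{j,l_j,\iota})\bmod4 .$$
Let $x'$ consist of the basis vector $e_\iota\in\mathbb R^r$, the $n$ triples $(l_j/q,\ l_j^2/q^2,\ z_j)$, and zeros.

The function
$$\psi(v)=(v+4)_+-2(v+3)_++2(v+1)_+-2(v-1)_++2(v-3)_+$$
vanishes for $v\le-4$. It equals $y$ whenever $|v|<4$, $|y|\le1$, and $v\equiv y\pmod4$. Let $h_j$ be the clipped network
$$\sum_{l=1}^q\psi\big(z_j-\theta_{j,l,\iota}-8(l_j-l)^2\big).$$
Each argument of $\psi$ is an affine function of the input, with coefficients determined by $\theta_j$, $l$, and $q$. The network has $5q\le s$ units, and its parameters are bounded by $16q^2\le s^2$. Only the term $l=l_j$ can be nonzero at $x'$, so $h_j(x')=y_j$.

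*Step 2: The output retains little about the offsets in use.* Let $M$ be the index of the returned function. It depends only on $(\theta_j)_{j\ne i}$, and its entropy is at most $ksd$.

Draw independent uniform permutations $\sigma_1,\dots,\sigma_n$ of $[q]$. Put $\Lambda=(\iota,\sigma)$ and $\Theta_\nu=(\theta_{j,\sigma_j(\nu),\iota})_{j\le n}$ for $\nu\in[q]$. Define
$$\alpha_\nu=I(\Theta_\nu;M\mid\Theta_{<\nu},\Lambda),\qquad\beta_\nu=\sum_jI(\Theta_{\nu,j};M\mid\Theta_{<\nu},\Lambda).$$
The $r$ slices of $\theta$ are independent, so $\sum_\nu\alpha_\nu\le ksd/r$. Independence of the coordinates gives $\beta_\nu\le\alpha_\nu$. For $\nu<q$, we also have
$$\begin{aligned}
\alpha_\nu&=\sum_jI(\Theta_{\nu,j};M\mid\Theta_{<\nu},\Theta_{\nu,<j},\Lambda)\\
&=\sum_jI(\Theta_{\nu+1,j};M\mid\Theta_{<\nu},\Theta_{\nu,<j},\Lambda)\le\beta_{\nu+1}.
\end{aligned}$$
The second equality exchanges $\sigma_j(\nu)$ and $\sigma_j(\nu+1)$. The inequality holds because $\Theta_{\nu+1,j}$ is independent of $(\Theta_{\le\nu},\Lambda)$.

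Thus $\alpha_\nu$ is nondecreasing. For $\nu_0=\lceil q/2\rceil$, it follows that $\alpha_{\nu_0}\le2ksd/(rq)\le\kappa$. Moreover, $\sum_{\nu\le\nu_0}(\alpha_\nu-\beta_\nu)\le\alpha_{\nu_0}$ by telescoping. We can therefore fix $\nu\le\nu_0$ with
$$\beta_\nu\le\kappa,\qquad\alpha_\nu-\beta_\nu\le2\kappa/q .\tag{2}$$

Realize the indices in Step 1 as $l_j=\sigma_j(\nu)$, and put $V=(M,\Lambda,\Theta_{<\nu})$. The prediction is a function of $(V,z)$, and $w$ is independent of $(V,\Theta_\nu)$. Let $p_V$ be the conditional law of $\Theta_\nu$, with marginals $p_{V,j}$. Then
$$\beta_\nu=\mathrm E\sum_j\mathrm{KL}(p_{V,j}\|\mathrm{Unif}),\qquad\alpha_\nu-\beta_\nu=\mathrm E\,\mathrm{KL}\Big(p_V\,\Big\|\bigotimes_jp_{V,j}\Big).$$
By (2) and Pinsker's inequality, replacing $p_V$ by the product of its marginals changes any probability by at most $\sqrt{\kappa/q}\le0.01$.

*Step 3: The sign of the target remains uncertain.* Work in this product model, and let $U=\mathrm{sign}(y_i)$. Given $V$, each $z_j$ is an independent noisy shift of $y_j$ on the circle. The uniform law is shift invariant, so Lemma 8 applies with $\delta_j=4\,\mathrm{KL}(p_{V,j}\|\mathrm{Unif})$.

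The resulting set $J$ satisfies $\mathrm E|J|\le16\kappa$, so $|J|\le K$ with probability at least $3/4$. It never contains $i$, since $p_{V,i}$ is uniform.

When $|J|\le K$, take $u$ from Lemma 5. By reflection symmetry, $\mathrm{sign}(u^\top w)$ is a fair coin independent of $y_J$. The angle between $u$ and $a_i$ is at most $\pi/6$, so this coin differs from $U$ with probability at most $1/6$. Every guess of $U$ from $y_J$ therefore errs with probability at least $1/3$. A Bernoulli$(p)$ variable has at least $2\min\{p,1-p\}$ bits of entropy, so the conditional entropy of $U$ given $y_J$ is at least $2/3$ bits.

By Lemma 8, the conditional entropy of $U$ given $(V,z)$ is at least $1/2$ bit. Fano's inequality then gives error probability at least $0.11$ for any guess of $U$. In the original model, the prediction thus has the wrong sign with probability at least $0.1$.

The density of $y_i$ is at most $\sqrt{D/(2\pi)}$, so $\Pr(|y_i|<1/(20\sqrt D))\le1/20$. Consequently,
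$$\Pr\Big(|\tilde h(x')-y_i|\ge\frac1{20\sqrt D}\Big)\ge\frac1{20}.\tag{3}$$
Combining (3) with (1) proves the theorem. □

### 5.4 The Minimax Risk of Merging

Let $\mathfrak M$ be the infimum, over merging rules for $\mathcal H_s$, of the worst risk over instances with $\xi=0$.

**Corollary 10.** *Let $s\ge4$, $d\ge C$, and $m\ge C\ln^2(sd)$. For all $T\ge2$,*
$$\frac{c}{\ln^2(sd)}\min\Big\{1,\frac dT\Big\}\le\mathfrak M\le C\min\Big\{\frac1{\ln T},\ \frac{d\ln(sT)}T\Big\}.$$
*If $d\ge s(T+1)$, then $\mathfrak M=\Theta(1/\ln T)$ with absolute constants. On all these instances, ridge MC has risk at most $1/(T+1)$.*

*Proof.* The upper bounds are Theorems 3 and 4 and Proposition 1. The lower bound for $d\ge s(T+1)$ is Theorem 7 with $k=1$.

For the general lower bound, round every parameter of the returned network to a grid of spacing $c(sd)^{-4}$. At most $e^{ksd}$ functions result, where $k=\lceil C\ln(sd)\rceil$.

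Suppose first that $k\le cs$, as required in Theorem 9. Then (3) holds for the rounded output. Rounding to spacing $\gamma$ changes a network by at most $C\gamma s^3d$ on $\mathcal X$. Since $D\le Csd$, our spacing makes this change at most $1/(40\sqrt D)$. Thus (3) holds for the original output with half the threshold, and (1) gives the bound.

Otherwise $s\le C\ln(sd)$, which implies $s\le d$ for large $d$. Theorem 7 with first-layer width $s$ then gives $\mathfrak M\ge c\min\{1,d/T\}/(s\ln(ed))$, which suffices. □

The gap is not caused by limited expressiveness, since the target has an exact hypothesis $h_i\in\mathcal H_s$ in both constructions. It comes from not knowing where the model will be evaluated. If the input distribution were known, we could project the MC ensemble onto $\mathcal H_s$ in the corresponding $L^2$ norm. Whenever $\mathcal H_s$ contains an exact target hypothesis, the triangle inequality shows that this at most doubles the root risk.

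Theorem 7 also quantifies the benefit of a wider output. In high dimension, risk $T^{-\alpha}$ with $0<\alpha\le1$ requires a first layer at least $cT^\alpha/\ln T$ times as wide as that of a source. By Proposition 1, an ensemble of $\lceil T^\alpha\rceil$ sources attains this risk. MC on a subset of the sources therefore has optimal first-layer width up to a factor $O(\ln T)$.

## 6 Conclusions

We studied the cost of replacing model collaboration by a single hypothesis when no inputs are available. In high input dimension, the number of source domains needed for risk $\varepsilon$ rises from at most $1/\varepsilon$ to $\exp(\Theta(1/\varepsilon))$, and source selection is minimax optimal up to a constant. For two-layer ReLU networks, polynomial convergence returns once the number of domains exceeds the input dimension, up to logarithms.

These are worst-case results, and they do not rule out better merging under further assumptions, such as fine-tuning from a common model. The logarithmic gaps in the general case of Corollary 10 and in the second row of Table 1 remain open.
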